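\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{theoremA}{Theorem}
\newtheorem{lemmaA}[theoremA]{Lemma}
\renewcommand{\thetheoremA}{S.\arabic{theoremA}}

\newcommand{\Xc}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof of the Rate of Convergence for\\ Large-scale Nearest Neighbor Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The big Nearest Neighbor (bigNN) classifier splits $N$ observations into $s$ subsamples, runs the $k$-nearest neighbor rule on each, and takes a majority vote. The main theorem of Qiao, Duan and Cheng (2019) states that its regret is $O(N^{-\alpha(\beta+1)/(2\alpha+1)})$ under a smoothness condition with exponent $\alpha$ and a margin condition with exponent $\beta$. We give a short, self-contained proof. A random walk identity controls the vote when the labels are identically distributed, and the Cauchy--Schwarz inequality transfers the bound to the labels of the nearest neighbors. The argument avoids a factor $4^s$ that the original proof treats as a constant. The original statement needs one correction, caused by tied local votes: it is false when $k$ is even, $s/k\to\infty$ and $0<\alpha\beta\le1$. For $\beta>0$ we prove it in all other cases. In particular, it holds for the whole stated range of $s$ when $k$ is rounded to an odd integer, or when tied local votes are decided by fair coins.
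\end{abstract}

\section{Introduction}
This article concerns nearest neighbor (NN) classification when the training data are spread over many machines. Each of $s$ machines holds $n$ observations and reports only its $k$NN prediction at the query point. The most common report is returned. Qiao, Duan and Cheng \cite{QDC} named this rule bigNN. Their main theorem says that, for a suitable $k$, its regret has the same order as that of the oracle $k$NN rule, which sees all $N=sn$ observations.

The difficulty is that the local classifiers are weak where it matters. The regret is governed by points at which the class probability is at distance $\Delta\approx(ks)^{-1/2}$ from $1/2$. There a local classifier beats a coin toss by only about $s^{-1/2}$, so a bound on its error probability cannot afford to lose even a constant factor.

The proof in \cite{QDC} adapts the analysis of the oracle rule by Chaudhuri and Dasgupta \cite{CD}. It introduces effective interiors and an effective boundary, bounds a bad event on each machine with two lemmas of \cite{CD}, and sums over dyadic levels of $\Delta$ from a tuned initial level $\Delta_{i_o}$. It does lose a constant factor on each machine. In the notation of its supplement, it then uses
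\[
4C\Delta_{i_o+1}^{1+\beta}\,4^s\exp(-ks(\Delta_{i_o}-\Delta_o)^2)\le C_1\Delta_{i_o}^{1+\beta}.
\]
The exponent is bounded for the parameters chosen there, so $C_1$ must have order $4^s$. That argument therefore gives the stated rate only for bounded $s$.

We know of no other proof under the assumptions of \cite{QDC}. Duan, Qiao and Cheng \cite{DQC} obtained an asymptotic expansion of the regret through Berry--Esseen theorems, under Euclidean regularity conditions and with $s$ of smaller order than $k$. Liu, Xu and Shang \cite{LXS} and Ryu and Kim \cite{RK} analyzed rules that pool the labels of all the local neighbors, so that there is only one round of voting. Pooling coincides with bigNN when $k=1$. For that case \cite{RK} gives the rate up to a logarithmic factor, under an averaged form of the smoothness condition.

Our proof treats the voting separately from the geometry. We first show that a majority of majorities of $ks$ independent signs with common mean $u>0$ errs with probability at most $e^{-ksu^2/8}$, for odd $k$. We then compare the actual labels with such signs by one use of the Cauchy--Schwarz inequality. The geometry enters only through a moment of a uniform order statistic. The proof needs no effective boundary, no normal approximation and no lemma from the NN literature. It also shows exactly where tied votes matter.

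The ingredients have earlier sources. The random walk formula for a binomial tail is in Telgarsky \cite[Lemma 2.2]{T}. So is the idea of squaring the resulting series \cite[Section 3]{T}; we use an exact convolution identity where he uses Stirling's formula. The comparison of two laws through the second moment of their likelihood ratio is the usual contiguity argument of testing theory. Uniform order statistics are a standard tool for neighbor distances \cite{BD}, and the final dyadic sum follows Audibert and Tsybakov \cite{AT}. All of these steps are proved below.

\section{Background and key assumptions}
Let $(X,Y)$ take values in $\Xc\times\{0,1\}$, where $(\Xc,\rho)$ is a separable metric space. Write $\mu$ for the law of $X$, and $B^o(x,r)$ and $B(x,r)$ for open and closed balls. Put $\eta(x)=\pr(Y=1\mid X=x)$ and $\Delta(x)=|\eta(x)-1/2|$.

\subsection*{Bayes classifier, regret, and classification instability}
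The Bayes classifier is $g(x)=\ind\{\eta(x)>1/2\}$, with risk $R^*=\pr(g(X)\ne Y)$. Consider a classifier built from random training data, with risk $R$, and let $q(x)$ be the probability that it disagrees with $g$ at $x$. Its classification instability (CIS) \cite{SQC} is the probability that two independently trained copies disagree at $X$. Conditioning on $X$ gives
\begin{equation}\label{eq:regret}
\E R-R^*=2\,\E[\Delta(X)q(X)],\qquad \mathrm{CIS}=2\,\E[q(X)(1-q(X))].
\end{equation}

\subsection*{Big Nearest Neighbor classifiers}
The data are $N=sn$ independent copies of $(X,Y)$, arranged in $s$ subsamples of size $n$. Let $1\le k\le n$. The $j$th local classifier returns $1$ at $x$ if more than half of the $k$ nearest neighbors of $x$ in subsample $j$ have label $1$, and returns $0$ otherwise. Equidistant points are ordered by any measurable rule that ignores the labels. The bigNN classifier returns $1$ if more than half of the local classifiers do, and $0$ otherwise. Its risk is $R_{n,k,s}$, and from now on $q$ refers to this classifier. As in \cite{QDC}, every tied vote goes to class $0$.

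\subsection*{Key assumptions}
We use the two assumptions of \cite{QDC}, with constants $\alpha,L,C>0$ and $\beta\ge0$. The $(\alpha,L)$-smoothness assumption is
\[
|\eta(x)-\eta(x')|\le L\,\mu(B^o(x,\rho(x,x')))^\alpha\quad\text{for all }x,x'\in\Xc .
\]
The $\beta$-margin condition is
\[
\pr(\Delta(X)\le t)\le Ct^\beta\quad\text{for all }t>0 .
\]

\section{Main results}
The choice in \cite{QDC} is $k=k_on^{2\alpha/(2\alpha+1)}s^{-1/(2\alpha+1)}$ for a constant $k_o$. This number has to be rounded, so we allow any sequence of integer triples $(n,k,s)$ with $N\to\infty$ and
\begin{equation}\label{eq:k}
k\asymp n^{2\alpha/(2\alpha+1)}s^{-1/(2\alpha+1)},
\end{equation}
where $\asymp$ means that the ratio stays between two positive constants. We begin with the regret.

\begin{theorem}\label{thm:regret}
Assume $(\alpha,L)$-smoothness and the $\beta$-margin condition, and let $k\to\infty$ satisfy \eqref{eq:k}. Suppose that
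\[
\text{\upshape(a) } k\text{ is odd},\qquad\text{or}\quad\text{\upshape(b) } s=O(k),\qquad\text{or}\quad\text{\upshape(c) }\alpha\beta>1 .
\]
Then there is a constant $C_0$, independent of $N$, such that
\[
\E R_{n,k,s}-R^*\le C_0N^{-\alpha(\beta+1)/(2\alpha+1)} .
\]
If tied local votes are decided by independent fair coins, none of {\upshape(a)--(c)} is needed.
\end{theorem}

Theorem 1 of \cite{QDC} is this statement without the alternatives (a)--(c). Alternative (a) only specifies how $k$ is rounded, and restricts neither the distribution nor the number of machines. Section \ref{sec:ties} shows that the list of alternatives cannot be extended when $\beta>0$.

The hypothesis $k\to\infty$ is used only in case (c). Case (a) therefore includes $k=1$ and $s\asymp N^{2\alpha/(2\alpha+1)}$, with no logarithmic factor. In case (a), $C_0$ depends only on $\alpha,L,\beta,C$ and the constants in \eqref{eq:k}.

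The same proof gives the instability rate stated in Theorem 2 of \cite{QDC}.

\begin{theorem}\label{thm:cis}
Under the hypotheses of Theorem \ref{thm:regret}, $\mathrm{CIS}(\mathrm{bigNN})\le C_0N^{-\alpha\beta/(2\alpha+1)}$.
\end{theorem}

\section{Tied local votes}\label{sec:ties}
For even $k$, sending ties to class $0$ moves the decision threshold of every machine by an amount of order $1/k$. All machines move in the same direction, so voting does not remove the shift. It becomes the main source of error when $s$ is much larger than $k$.

\begin{theorem}\label{thm:ties}
Let $0<\alpha\beta\le1$. There is a distribution satisfying both assumptions, with $L=2^\alpha$ and $C=2^{\beta+1}$, for which
\[
N^{\alpha(\beta+1)/(2\alpha+1)}\,(\E R_{n,k,s}-R^*)\to\infty
\]
along every sequence satisfying \eqref{eq:k} with $k$ even and $s/k\to\infty$.
\end{theorem}

For example, take $\alpha=\beta=k_o=1$ and $n=s=k^3$, with $k\to\infty$ through even integers. The hypotheses of \cite[Theorem 1]{QDC} hold with no rounding, and the asserted rate is $N^{-2/3}$. The proof of Theorem \ref{thm:ties} shows that the regret is at least a constant times $N^{-1/3}$.

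For $\beta>0$, Theorems \ref{thm:regret} and \ref{thm:ties} settle every sequence allowed in \cite{QDC}. The terms with odd $k$ are covered by (a). Along the terms with even $k$, the ratio $s/k$ is either bounded or tends to infinity on a subsequence.

\section{Conclusion}
The oracle rate of bigNN follows from one inequality about a majority of majorities and a change of measure. With $s=N^\gamma$, odd values of $k$ attain this rate for all $\gamma\le2\alpha/(2\alpha+1)$. When $0<\alpha\beta\le1$, even values of $k$ with ties sent to a fixed class guarantee it only for $\gamma\le\alpha/(2\alpha+1)$. An implementation with many machines should therefore use an odd $k$ or randomize its tied votes.

\begin{thebibliography}{9}
\bibitem{AT} J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. \emph{Annals of Statistics}, 35:608--633, 2007.
\bibitem{BD} G. Biau and L. Devroye. \emph{Lectures on the Nearest Neighbor Method}. Springer, 2015.
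\bibitem{CD} K. Chaudhuri and S. Dasgupta. Rates of convergence for nearest neighbor classification. \emph{Advances in Neural Information Processing Systems}, 2014. arXiv:1407.0067.
\bibitem{DQC} J. Duan, X. Qiao and G. Cheng. Distributed nearest neighbor classification. arXiv:1812.05005, 2018.
\bibitem{LXS} R. Liu, G. Xu and Z. Shang. Distributed adaptive nearest neighbor classifier: algorithm and theory. arXiv:2105.09788, 2021.
\bibitem{QDC} X. Qiao, J. Duan and G. Cheng. Rates of convergence for large-scale nearest neighbor classification. \emph{Advances in Neural Information Processing Systems}, 2019. arXiv:1909.01464.
\bibitem{RK} J. J. Ryu and Y.-H. Kim. Minimax optimal algorithms with fixed-$k$-nearest neighbors. arXiv:2202.02464, 2022.
\bibitem{SQC} W. W. Sun, X. Qiao and G. Cheng. Stabilized nearest neighbor classifier and its statistical properties. \emph{Journal of the American Statistical Association}, 111:1254--1265, 2016.
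\bibitem{T} M. Telgarsky. Central binomial tail bounds. arXiv:0911.2077, 2009.
\end{thebibliography}

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\Roman{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\begin{center}
\Large\bf Supplement to: A Short Proof of the Rate of Convergence for Large-scale Nearest Neighbor Classification
\end{center}

\section{Notations and preliminary results}
For $0<p<1$, let $r_p(x)=\inf\{r\ge0:\mu(B(x,r))\ge p\}$. This is the quantile function of $\rho(x,X)$, so
\begin{equation}\label{eq:quantile}
\mu(B^o(x,r_p(x)))\le p\le\mu(B(x,r_p(x))).
\end{equation}

For an array of signs $(\xi_{ij})\in\{-1,1\}^{k\times s}$, let $V_j=1$ if $\sum_i\xi_{ij}>0$, and $V_j=-1$ otherwise. Let $A$ be the event $\sum_jV_j\le0$. Write $\pr_u$ for the law under which the signs are independent with common mean $u$.

\begin{lemmaA}\label{lem:vote}
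Let $0<u<1$. If $k$ is odd or $ku\ge8$, then $\pr_u(A)\le e^{-ksu^2/8}$.
\end{lemmaA}

The lemma leads to a pointwise bound for bigNN, valid for all $s\ge1$ and $1\le k\le n$.

\begin{theoremA}\label{thm:point}
Assume $(\alpha,L)$-smoothness. Let $\nu\ge2$, $m=\lceil\alpha\nu\rceil$ and $\Delta(x)>0$. If $k$ is odd or $k\Delta(x)\ge8$, then
\[
q(x)\le e^{-ks\Delta(x)^2/48}+\left(\frac{8L(mk/n)^\alpha}{\Delta(x)}\right)^{\nu}.
\]
\end{theoremA}

\section{Proof for Lemma \ref{lem:vote}}
\begin{proof}
Let $S_t=\xi_1+\dots+\xi_t$ be a random walk whose steps are independent signs with mean $u$. Put $z=1-u^2$ and $c_i=\binom{2i}{i}4^{-i}$. Then $\pr(S_{2i}=0)=c_iz^i$, which decreases in $i$. With $\sgn0=0$,
\[
\sgn S_t-\sgn S_{t-1}=\xi_t\ind\{S_{t-1}=0\}+\xi_t\ind\{S_t=0\}.
\]
The last term has mean zero, because $\E[\xi_t\mid S_t]=S_t/t$. Summing over $t\le k$ gives
\begin{equation}\label{eq:walk}
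v:=\E_uV_1=\E\sgn S_k-\pr(S_k=0)=u\sum_{0\le i<k/2}c_iz^i-\pr(S_k=0).
\end{equation}
Hence $v\ge u\sum_{i<\ell}c_iz^i>0$, where $\ell=\lceil k/4\rceil$. Indeed, for odd $k$ we have $\pr(S_k=0)=0$. For even $k$ we have dropped $\lfloor k/4\rfloor\ge k/8\ge1/u$ terms of the sum, each at least $\pr(S_k=0)$.

Since $\sum_ic_iw^i=(1-w)^{-1/2}$, we have $\sum_{i+i'=t}c_ic_{i'}=1$ for every $t$. Squaring the bound on $v$ therefore gives
\[
v^2\ge(1-z)(1+z+\dots+z^{\ell-1})=1-z^\ell .
\]
Markov's inequality, with $e^{2\theta}=(1+v)/(1-v)$, now yields
\[
\pr_u(A)\le(\E_ue^{-\theta V_1})^s=(1-v^2)^{s/2}\le z^{\ell s/2}\le e^{-ksu^2/8}.\qedhere
\]
\end{proof}

\section{Proof for Theorem \ref{thm:point}}
\begin{proof}
Write $\Delta=\Delta(x)\le1/2$. Let $X_{ij}$ be the $i$th nearest neighbor of $x$ in subsample $j$. Set $\xi_{ij}=1$ if its label equals $g(x)$, and $\xi_{ij}=-1$ otherwise. Then bigNN can disagree with $g$ at $x$ only on $A$. Put
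\[
b_j=\max_{i\le k}|\eta(X_{ij})-\eta(x)|,\qquad D=\Big(\frac1s\sum_{j=1}^sb_j^2\Big)^{1/2}.
\]

Condition on all the covariates and their ordering. The signs are then independent, and $\xi_{ij}$ has mean at least $2\Delta-2b_j$. Let $u_{ij}$ be the smaller of this mean and $\Delta$, so that $|u_{ij}-\Delta|\le2b_j$. Lowering the means to $u_{ij}$ can only increase the probability of $A$, since $A$ is preserved when a sign is changed from $1$ to $-1$. The likelihood ratio of the lowered law with respect to $\pr_\Delta$ is $\Lambda=\prod_{i,j}(1+u_{ij}\xi_{ij})/(1+\Delta\xi_{ij})$, and
\[
\E_\Delta\Lambda^2=\prod_{i,j}\left(1+\frac{(u_{ij}-\Delta)^2}{1-\Delta^2}\right)\le e^{16ksD^2/3}.
\]
If $D\le\Delta/8$, the Cauchy--Schwarz inequality and Lemma \ref{lem:vote} bound the conditional probability of $A$ by
\[
\E_\Delta[\Lambda\ind_A]\le\big(e^{ks\Delta^2/12}\,e^{-ks\Delta^2/8}\big)^{1/2}=e^{-ks\Delta^2/48}.
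\]

It remains to bound $\pr(D>\Delta/8)$, which is at most $(8/\Delta)^\nu\,\E b_1^\nu$ by the inequalities of Markov and Jensen. The distance $\rho(x,X_{k1})$ has the law of $r_U(x)$, where $U$ is the $k$th smallest of $n$ independent uniform variables on $(0,1)$. By smoothness and \eqref{eq:quantile}, $b_1$ is stochastically at most $LU^\alpha$. Since $U$ has the $\mathrm{Beta}(k,n+1-k)$ law,
\[
\E U^m=\prod_{i=0}^{m-1}\frac{k+i}{n+1+i}\le(mk/n)^m .
\]
As $\alpha\nu\le m$, this gives $\E b_1^\nu\le L^\nu(mk/n)^{\alpha\nu}$.
\end{proof}

\section{Proof for Theorem \ref{thm:regret}}
\begin{proof}
Put $\varepsilon=N^{-\alpha/(2\alpha+1)}$. Condition \eqref{eq:k} says that $ks\asymp N^{2\alpha/(2\alpha+1)}$, so
\begin{equation}\label{eq:balance}
(ks)^{-1/2}\asymp(k/n)^\alpha\asymp\varepsilon .
\end{equation}
Apply Theorem \ref{thm:point} with $\nu=\beta+2$. Since $y^{\nu/2}e^{-y}$ is bounded for $y>0$, there is a constant $C_1$ with
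\begin{equation}\label{eq:tail}
q(x)\le C_1(\varepsilon/\Delta(x))^{\beta+2}
\end{equation}
wherever that theorem applies. In case (a) this is every $x$ with $\Delta(x)>0$. Split $\Xc$ into $\{\Delta\le\varepsilon\}$ and the sets $\{2^i\varepsilon<\Delta\le2^{i+1}\varepsilon\}$, $i\ge0$. For $a\in\{0,1\}$, the margin condition gives
\begin{equation}\label{eq:sum}
\E[\Delta(X)^aq(X)]\le C\varepsilon^{\beta+a}+\sum_{i\ge0}C(2^{i+1}\varepsilon)^{\beta+a}\,C_12^{-i(\beta+2)}\le C(1+2^{\beta+2}C_1)\,\varepsilon^{\beta+a}.
\end{equation}
Taking $a=1$ and using \eqref{eq:regret} proves case (a).

In the remaining cases we only have to extend \eqref{eq:tail} to points with $0<\Delta(x)<8/k$.

In case (b), $1/k=O((ks)^{-1/2})=O(\varepsilon)$. So $\varepsilon/\Delta(x)$ is bounded below at such points, and \eqref{eq:tail} holds after enlarging $C_1$.

In case (c), smoothness and \eqref{eq:quantile} show that $\Delta\le\Delta(x)+Lp^\alpha$ on the ball $B(x,r_p(x))$, which has mass at least $p$. The margin condition then gives $\Delta(x)\ge(p/C)^{1/\beta}-Lp^\alpha$ for every $x$. Since $\alpha>1/\beta$, the right side is positive for a small fixed $p$. As $k\to\infty$, there are no such points for large $N$, and the finitely many earlier terms are absorbed into $C_0$.

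If tied local votes are decided by fair coins, define $V_j$ using the same coins. The term $-\pr(S_k=0)$ then disappears from \eqref{eq:walk}, so Lemma \ref{lem:vote} holds for every $k$. So does Theorem \ref{thm:point}, because the coins affect neither the monotonicity of $A$ nor $\Lambda$.
\end{proof}

\section{Proof for Theorem \ref{thm:cis}}
\begin{proof}
By \eqref{eq:regret}, the CIS is at most $2\,\E q(X)$. Apply \eqref{eq:sum} with $a=0$.
\end{proof}

\section{Proof for Theorem \ref{thm:ties}}
\begin{proof}
Take $\Xc=\{2^{-i}:i\ge1\}$ with the Euclidean metric, $\mu(\{x\})=x$ and $\eta(x)=(1+x^{1/\beta})/2$. Then $g\equiv1$ and $\pr(\Delta(X)\le t)\le2(2t)^\beta$. For $x\ne x'$, put $y=\max(x,x')$. The ball $B^o(x,|x-x'|)$ contains $y$ or $y/2$, so its mass is at least $y/2$. Also $|\eta(x)-\eta(x')|\le y^{1/\beta}\le y^\alpha$. Both assumptions therefore hold.

Let $k=2l$. Choose $x\in\Xc$ with $(2k)^{-\beta}/2<x\le(2k)^{-\beta}$, and put $u=2\Delta(x)=x^{1/\beta}\le1/(2k)$. Summing the identity $c_i=2(i+1)c_{i+1}-2ic_i$ gives $kc_l=\sum_{i<l}c_i\ge1$. Since $(1-u^2)^l\ge1-lu^2\ge3/4$, formula \eqref{eq:walk}, which holds for all $k$ and $u$, yields
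\[
v\le c_l\big(ku-(1-u^2)^l\big)\le-\frac{c_l}{4}\le-\frac1{4k}.
\]
Thus, given that a subsample has at least $k$ observations located at $x$, its classifier returns $1$ at $x$ with probability $(1+v)/2\le1/2-1/(8k)$.

By \eqref{eq:balance}, $n/k\asymp(ks)^{1/(2\alpha)}$. As $\beta\le1/\alpha$, the ratio $nx/k$ is at least a constant times $(s/k)^{1/(2\alpha)}$, so eventually $nx\ge32k$. By Chebyshev's inequality, a subsample then has fewer than $k$ observations at $x$ with probability at most $4/(nx)\le1/(8k)$.

The local classifiers are independent, and each now returns $1$ at $x$ with probability at most $1/2$. Hence $q(x)\ge1/2$, and \eqref{eq:regret} gives
\[
\E R_{n,k,s}-R^*\ge\frac{xu}{2}\asymp k^{-(\beta+1)}\asymp(s/k)^{(\beta+1)/2}\,N^{-\alpha(\beta+1)/(2\alpha+1)} .\qedhere
\]
\end{proof}

\end{document}
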